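# A Short Proof of the Optimality of Memoryless Price Experimentation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Malladi (2025) studies a firm that knows only slope bounds on a continuous demand curve and a floor on its sales at one price. The main result is that a memoryless rule is the essentially unique way to maximize guaranteed profits at every date, and that prices and profits never fall under it. We give a short, direct proof, built on one chain of inequalities and an exchange of two maxima. For general sets of demand curves, we show that Malladi's condition for myopic pricing to be optimal is not necessary, even for patient firms. It becomes necessary for patient firms when revenue is single-peaked.

## 1 Introduction

A firm that has tried many prices knows many points on its demand curve. Yet Malladi (2025) shows that a firm with known slope bounds on demand, seeking the best guaranteed profit, needs only the latest point. Why can it throw the others away?

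The original proof answers indirectly. It introduces a myopic strategy that uses all the data, shows that this strategy never cuts its price, and proves it optimal. It then compares the myopic and memoryless strategies at three kinds of histories, and returns to the monotonicity of prices to get uniqueness.

We work with the memoryless rule alone. Each observation places a kinked lower bound on demand and so, taken by itself, certifies some level of profit. Under the rule, each certificate is at least as good as the one before. The maximum of the kinked bounds is itself a possible demand curve, and its monopoly profit equals the best single certificate. Hence all the data together guarantee no more than the latest point does.

This argument gives optimality and uniqueness with no auxiliary strategy and no classification of histories. One first-order condition then shows that prices never fall. These three conclusions are the main result of Malladi (2025), stated there as Propositions 1–3, and we prove them for all parameter values and discount factors. Short proofs of the long-run results, Propositions 4 and 5, follow.

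That paper also has an extension to general sets of demand curves, its Theorem 1. We prove the direct half, with the hypothesis read as in the original proof. The converse half is false as stated, as we show with two demand curves. We prove a corrected converse for all state spaces, and the original converse when revenue is single-peaked.

**Outline.** Section 2 recalls the model. Section 3 states the main result and explains the argument. Section 4 treats general state spaces. Section 5 discusses earlier work. Appendix A contains the proofs, which use no result from Malladi (2025).

## 2 Model

A *demand curve* is a continuous, nonincreasing function $d:\mathbb R_+\to\mathbb R_+$. The true curve $D$ is fixed, and the firm knows only that it lies in a set $\Omega$.

**Assumption 1.** *Fix $p_0,q_0>0$ and $a>b>0$. The set $\Omega$ consists of all demand curves $d$ with $d(p_0)\ge q_0$ and*
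$$-a\le \frac{d(x)-d(y)}{x-y}\le -b\qquad\text{whenever } x\ne y \text{ and } d(x),d(y)>0.$$

The firm posts prices $p_1,p_2,\dots$ in turn. After posting $p_t$, it sees $q_t=D(p_t)$ and earns $p_tq_t$. A history $h_t$ lists the first $t$ observations, and $h_0$ is empty. The curves in $\Omega$ that pass through the observations in $h$ form the set $\Omega_h$.

A strategy $\sigma$ assigns a price to each history. For a discount factor $\delta\in(0,1)$, its payoff from $h_t$ against $d$ is
$$(1-\delta)\sum_{s\ge t}\delta^{s-t}\,p_{s+1}\,d(p_{s+1}),$$
where the prices are those that $\sigma$ goes on to post against $d$. Its *guarantee* at $h_t$ is the infimum of this payoff over $d\in\Omega_{h_t}$.

A history is *reachable* under $\sigma$ if $\sigma$ generates it against some $d\in\Omega$. The strategy is *sequentially optimal* if no strategy has a higher guarantee at any such history, including $h_0$.

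We write $R(f)=\max_{p\ge0}pf(p)$ for the monopoly profit of a curve $f$.

### 2.1 Discussion

This is Malladi's model with $\underline\tau=-a$ and $\overline\tau=-b$. We have rescaled payoffs to per-period units, which changes no comparison between strategies.

Continuity is implicit in the original Assumption 1 and explicit in Section 4.2 of that paper. Without it, demand could jump to zero just above $p_0$, and the slope bounds would guarantee nothing at higher prices. As in the original, prices and profits "rise" in the weak sense.

## 3 Optimal experimentation

### 3.1 The sequentially optimal strategy

For $t\ge0$, define the kinked curve through $(p_t,q_t)$ by
$$k_t(p)=q_t+\min\{a(p_t-p),\;b(p_t-p)\}.$$
It has slope $-b$ to the left of $p_t$ and slope $-a$ to the right. On $p\ge0$, the revenue $pk_t(p)$ is the minimum of two strictly concave quadratics. It is therefore strictly concave and has exactly one maximizer. Malladi's *linear pricing strategy* is
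$$\sigma_{lin}(h_t)=\arg\max_{p\ge0}\;p\,k_t(p).$$
It is memoryless, since it depends only on $(p_t,q_t)$.

**Theorem I** (Malladi, 2025, Propositions 1–3). *Under Assumption 1, for every $\delta\in(0,1)$:*

1. *$\sigma_{lin}$ is sequentially optimal.*
2. *Against each $D\in\Omega$, every sequentially optimal strategy generates the same path as $\sigma_{lin}$.*
3. *Along that path, the prices $(p_t)_{t\ge1}$ and the profits $(p_tq_t)_{t\ge1}$ are nondecreasing.*

### 3.2 Long-run price

Fix $D\in\Omega$ and follow $\sigma_{lin}$. Let $p^*$ be any maximizer of $pD(p)$.

**Proposition I** (Malladi, 2025, Proposition 4 and Section 3.5.5). *Under Assumption 1, prices converge to a limit $p^\infty$. If $p_{s+1}>p_s$ for some $s\ge0$, then $p^\infty\le p^*$ and*
$$p_{t+1}=\tfrac12\,(p_t+q_t/a)\qquad\text{for all }t\ge s.$$
*For all parameter values, some $D\in\Omega$ has $p^\infty=p^*$.*

The displayed price is the monopoly price for the line of slope $-a$ through $(p_t,q_t)$. With price on the vertical axis, this is the flattest admissible line through the last observation.

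### 3.3 Long-run profit

**Proposition II** (Malladi, 2025, Proposition 5). *Under Assumption 1, every $D\in\Omega$ satisfies*
$$\frac{p^\infty D(p^\infty)}{R(D)}\ \ge\ \frac{4ab}{(a+b)^2}.$$
*For all parameter values, some $D\in\Omega$ gives equality.*

### 3.4 Explanations and remarks

Let $v_t=R(k_t)$ be the profit certified by the point $(p_t,q_t)$. The curve $k_t$ passes through that point and lies below true demand, so
$$p_tq_t\le v_t\le p_{t+1}q_{t+1}.$$
Thus the $v_t$ never fall, and the rule secures $v_t$ in every period after $h_t$. On the other hand, true demand might be $w=\max\{0,k_0,\dots,k_t\}$, for which
$$R(w)=\max_p\,\max_{i\le t}\,pk_i(p)=\max_{i\le t}\,\max_p\,pk_i(p)=v_t.$$
So no strategy secures more.

The exchange of maxima is what shortens the proof. The curve $w$ can have many kinks, and the original argument locates its revenue peak by tracking where the current price lies relative to earlier prices and to $p_0$. After the exchange, neither the shape of $w$ nor the order of the prices matters. The inequalities that make profits rise also make the old data redundant.

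## 4 Generalizing what the firm may know

We now drop Assumption 1. Following Malladi, a *state space* is a nonempty set $\Omega$ of demand curves, each strictly decreasing until it reaches zero, such that

- $\Omega$ is closed in the supremum norm, and
- the curves are uniformly equicontinuous, as are their inverses.

At a history $h$, define
$$L(h)=\max_{p\ge 0}\ \inf_{d\in\Omega_h}p\,d(p),\qquad U(h)=\inf_{d\in\Omega_h}R(d).$$
The maximum exists because the lower envelope of $\Omega_h$ is continuous and eventually zero. We have $L(h)\le U(h)$. A price that attains $L(h)$ is *myopic*. Fix a strategy $\mu$ that always posts a myopic price.

Call $\Omega$ *effectively downward-closed* if, at each history $h$ reachable under $\mu$, some $d\in\Omega_h$ has $R(d)=L(h)$. This is the condition used in Malladi's proof, whose inequality (5) is its negation. The definition printed there asks only that a myopic price be a monopoly price for some $d\in\Omega_h$. We call this weaker requirement the *printed condition*.

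Malladi's Theorem 1 has two halves. The first says that effective downward closure makes a myopic strategy sequentially optimal, with rising profits. The second says that without it, myopic pricing is not sequentially optimal for $\delta$ near one.

### 4.1 Effective downward closure is not necessary

Let $\Omega=\{d_1,d_2\}$, where
$$d_1(p)=\max\{8-4p,\ 1-p/32,\ 0\},\qquad d_2(p)=\max\{8-2p,\ 0\}.$$
This finite set is a state space, since both curves and their inverses are Lipschitz.

**Result.** *This $\Omega$ is not effectively downward-closed, and it fails the printed condition too. Nevertheless, myopic pricing is sequentially optimal for every $\delta\in(0,1)$.*

*Proof.* The two lines in $d_1$ have revenue peaks of $4$ at price $1$ and of $8$ at price $16$. Under $d_2$, revenue has a peak of $8$ at price $2$.

A price $p\ge4$ earns nothing under $d_2$. A price $p<4$ earns at most $4$ under $d_1$, with equality only at $p=1$. Since $d_2(1)=6$, we have $L(h_0)=4$, and the only myopic price is $1$. It is a monopoly price for neither curve, so both conditions fail.

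Because $d_1(1)\ne d_2(1)$, the first observation reveals demand. Myopic pricing then earns $8$ in every period, which is optimal. Its guarantee at $h_0$ is $4(1-\delta)+8\delta$. No strategy does better: its first price earns at most $4$ in one of the two states, and every later price earns at most $8$. ∎

A variant shows that the first half needs the stronger reading of the definition. Replace $d_2$ by $\max\{20-10p,0\}$, whose revenue has a peak of $10$ at price $1$. The only myopic price at $h_0$ is still $1$, and it still reveals demand, so the printed condition holds. Myopic pricing guarantees $4+4\delta$. Opening at $16$ also reveals demand and guarantees $\min\{8,10\delta\}$, which is larger when $\delta>2/3$.

### 4.2 When myopic strategies are optimal

The original argument for the converse treats the myopic firm as earning $L(h)$ forever. In the example, it learns demand by accident and earns more. A correct converse needs a gap between $L$ and $U$ that survives such learning.

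Say that revenue is *single-peaked* if, for each $d\in\Omega$, the function $pd(p)$ strictly increases up to its maximizer and then strictly decreases until it reaches zero.

**Theorem II.** *Let $\Omega$ be a state space and $\mu$ a myopic strategy.*

1. *Profits never fall under $\mu$. If $\Omega$ is effectively downward-closed, then $\mu$ is sequentially optimal for every $\delta$.*
2. *If $U(h_t)-L(h_t)$ does not tend to zero along some path of $\mu$, then $\mu$ fails to be sequentially optimal for all $\delta$ sufficiently close to one.*
3. *If revenue is single-peaked and $\Omega$ is not effectively downward-closed, then such a path exists, so the conclusion of part 2 holds.*

## 5 Related literature

The study of optimal price experimentation goes back to Rothschild (1974). Aghion et al. (1991) analyze Bayesian learning, including the case of noiseless observations. Among robust approaches, Handel and Misra (2015) use minimax regret over two periods. Bahamou et al. (2024) use envelopes through observed demand points to evaluate a single pricing decision by its worst-case revenue ratio.

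The closest work is Malladi (2025), which has the only earlier proofs of the results in Section 3 that we know of. The model, the rule and those results are due to that paper. So are several ideas used here:

- the lower envelope of the consistent curves, our $w$, serves as the worst case;
- profits rise because the previous price remains available;
- long-run outcomes are bounded by comparing demand with lines of extreme slope;
- a patient firm can search a grid of prices.

Writing an extremal function with bounded slopes as a maximum or minimum of cones is the extension formula of McShane (1934). It also underlies the optimization methods of Piyavskii (1972) and Shubert (1972). For a maximization problem, those methods maximize an optimistic bound, a minimum of cones, which depends on the observations jointly. A cautious firm maximizes a maximum of cones, which separates across observations.

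Our contribution is to use this separation to prove Theorem I directly. The case-free proof of Proposition II, the examples in Section 4.1 and the corrected converses are also, to our knowledge, new.

## A Proofs

**Proof of Theorem I.** Follow $\sigma_{lin}$ against any $D\in\Omega$, and let $v_t=R(k_t)$.

If $q_t>0$, then $k_t\le D$. Indeed, $D(p_t)\ge q_t$, so the slope bounds give the inequality wherever $D>0$. Continuity extends it to the first zero of $D$, and beyond that point $k_t$ is negative. Therefore
$$p_tq_t=p_tk_t(p_t)\ \le\ v_t\ =\ p_{t+1}k_t(p_{t+1})\ \le\ p_{t+1}q_{t+1}.\tag{1}$$
Since $p_0q_0>0$, induction gives $p_t,q_t>0$ and (1) for every $t\ge0$. In particular, both profits and the $v_t$ are nondecreasing.

*Optimality.* By (1), every profit after $h_t$ is at least $v_t$. This applies to every curve in $\Omega_{h_t}$, since each of them generates the same $h_t$. So $\sigma_{lin}$ guarantees $v_t$ at $h_t$.

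Let $w=\max\{0,k_0,\dots,k_t\}$. Each $k_i(p)+ap$ is nondecreasing and each $k_i(p)+bp$ is nonincreasing. Maxima preserve both properties, so $w$ obeys the slope bounds where it is positive. Also $q_i\le w(p_i)\le D(p_i)$ for $0\le i\le t$, and $D(p_i)=q_i$ for $i\ge1$. Hence $w\in\Omega_{h_t}$. Exchanging maxima,
$$R(w)=\max_{i\le t}R(k_i)=v_t.\tag{2}$$
No strategy earns more than $v_t$ against $w$, so $\sigma_{lin}$ is optimal at $h_t$.

*Uniqueness.* By (2), a strategy that is optimal at $h_t$ must earn exactly $v_t$ in every period against $w$. Its price $p$ at $h_t$ therefore satisfies $pk_i(p)=v_t$ for some $i\le t$. Take the largest such $i$. Since $v_i\le v_t$, we have $v_i=v_t$, and $p$ is the unique maximizer $p_{i+1}$. If $i<t$, then (1) gives $v_i\le pk_{i+1}(p)\le v_t$, so $i+1$ also qualifies, a contradiction. Thus $p=p_{t+1}$. By induction on $t$, every sequentially optimal strategy follows the path of $\sigma_{lin}$.

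*Prices.* The one-sided slopes of $k_t$ lie in $[-a,-b]$. The left and right first-order conditions at the maximizer $p_{t+1}>0$ therefore give
$$b\,p_{t+1}\le k_t(p_{t+1})\le a\,p_{t+1}.\tag{3}$$
Hence $q_{t+1}-bp_{t+1}\ge0$. This number is the left derivative at $p_{t+1}$ of the strictly concave function $pk_{t+1}(p)$, so $p_{t+2}\ge p_{t+1}$. ∎

**Proof of Proposition I.** For $t\ge1$, prices are nondecreasing and $bp_t\le q_t\le D(0)$. So they converge. Write $q^\infty=D(p^\infty)=\lim q_t$.

The line $q_t+a(p_t-p)$ lies weakly above $k_t$ and equals it for $p\ge p_t$. Its monopoly price is $m_t=(p_t+q_t/a)/2$, at which it sells $am_t$. If $q_t\ge ap_t$, then $m_t\ge p_t$, and so
$$p_{t+1}=m_t\qquad\text{and}\qquad q_{t+1}\ge k_t(m_t)=ap_{t+1}.\tag{4}$$
If $p_{s+1}>p_s$, the right derivative $q_s-ap_s$ of $pk_s(p)$ at $p_s$ is positive. By induction, (4) holds for all $t\ge s$, and so $q^\infty\ge ap^\infty$. For $p<p^\infty$, the slope bounds now give
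$$pD(p)\le p\,[q^\infty+a(p^\infty-p)]=p^\infty q^\infty-(p^\infty-p)(q^\infty-ap)<p^\infty q^\infty.$$
Thus $p^*\ge p^\infty$.

Finally, take $D=\max\{0,k_0\}$, whose only monopoly price is $p_1$. By (1), every profit is at least $v_0=R(D)$. So every price equals $p_1$, and $p^\infty=p^*$. ∎

**Proof of Proposition II.** Since $|k_t(p_{t+1})-q_t|\le a|p_{t+1}-p_t|\to0$, taking limits in (3) shows that $r=q^\infty/p^\infty$ lies in $[b,a]$. Demand is positive at both $p^\infty$ and $p^*$, so $D(p^*)=q^\infty+c(p^\infty-p^*)$ for some $c\in[b,a]$. Maximizing revenue along this line gives
$$R(D)\le\frac{(q^\infty+cp^\infty)^2}{4c}=\frac{p^\infty q^\infty}{4}\Big(2+\frac rc+\frac cr\Big)\le p^\infty q^\infty\,\frac{(a+b)^2}{4ab},$$
where the last step uses $b/a\le r/c\le a/b$.

For equality, take
$$D(p)=\max\{0,\ ap_1+a(p_1-p),\ ap_1+b(p_1-p)\}.$$
By (3), $k_0(p_1)\le ap_1$. The slope bounds on $k_0$ then give $D\ge k_0$, so $D\in\Omega$. Here $q_1=ap_1$, so by (4) the price stays at $p_1$ and the profit stays at $ap_1^2$. The price $(a+b)p_1/(2b)$ would earn $(a+b)^2p_1^2/(4b)$, so the bound is attained. ∎

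**Proof of Theorem II.**

*Part 1.* A myopic price earns at least $L(h_t)$, and it can be repeated. So along any path of $\mu$,
$$L(h_t)\le p_{t+1}q_{t+1}\le L(h_{t+1}).\tag{5}$$
Hence profits never fall, and $\mu$ guarantees $L(h)$ at each reachable $h$. No strategy guarantees more than $U(h)$, and effective downward closure gives $U(h)=L(h)$.

*Part 2.* Let $D$ generate the given path. Both $L(h_t)$ and $U(h_t)$ are nondecreasing and bounded by $R(D)$. Let $\ell=\lim L(h_t)$. By hypothesis, $U(h_t)\ge\ell+2\varepsilon$ for some $t\ge1$ and $\varepsilon>0$. By (5), $\mu$ never earns more than $\ell$ against $D$, so its guarantee at $h_t$ is at most $\ell$.

All curves in $\Omega_{h_t}$ pass through $(p_1,q_1)$. Uniform equicontinuity gives a common bound on their values at price zero. Uniform equicontinuity of the inverses then gives a common price $P$ beyond which they vanish. Their revenue functions are therefore uniformly equicontinuous on $[0,P]$.

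It follows that some grid of $N$ prices contains, for each $d\in\Omega_{h_t}$, a price earning at least $R(d)-\varepsilon\ge\ell+\varepsilon$. Trying the whole grid and then keeping the best price guarantees $\delta^N(\ell+\varepsilon)$. This exceeds $\ell$ for all $\delta$ near one.

*Part 3.* Take a reachable $h$ at which $R(d)>L:=L(h)$ for every $d\in\Omega_h$.

Suppose $d_n\in\Omega_h$ and $d_n(y_n)$ is bounded for some bounded sequence of prices $y_n$. As in part 2, the $d_n$ are uniformly bounded and vanish beyond a common price. By the Arzelà–Ascoli theorem and closedness, a subsequence converges uniformly to a member of $\Omega_h$. Its revenue functions converge uniformly too.

In particular, $U(h)$ is attained, so $U(h)>L$. The lower envelope of $\Omega_h$ is also attained at every price. Moreover $L>0$. Otherwise the envelope would vanish at all positive prices, hence at zero, and a curve attaining it at zero would have $R(d)=0=L$.

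Let $x=\mu(h)$, which is positive. Choose $D\in\Omega_h$ with $xD(x)=L$, and let $h'$ extend $h$ by the observation $(x,D(x))$. We claim that $x$ is the only myopic price at $h'$.

Fix $z\neq x$, and take prices $y_n\to x$ strictly between $x$ and $z$. Choose $d_n\in\Omega_h$ attaining the envelope at $y_n$, so that
$$y_nd_n(y_n)\le L\le xd_n(x).$$
By single-peakedness, the revenue peak of $d_n$ lies on the same side of $y_n$ as $x$. Pass to a subsequence along which the curves and their peaks converge. The limit curve $d$ has $xd(x)=L$, so $d\in\Omega_{h'}$. Its peak is at $x$ or on the side of $x$ opposite to $z$. Hence $zd(z)<L$. Since $x$ earns $L$ against every curve in $\Omega_{h'}$, the claim follows.

Repeating $x$ leaves the set of consistent curves unchanged, so $\mu$ posts $x$ forever against $D$. From $h$ onward, this path has $L(h_t)=L$ and $U(h_t)\ge U(h)>L$. ∎
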